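# What Overlapping Cubes Impose on a 3D Image: Sharp Bounds for the Tensor Logarithmic Schatten-*p* Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patch-based models for 3D image restoration penalize a low-rank measure on tensors formed from overlapping cubes. In this paper, we determine how much matrix low-rankness the overlap enforces. Suppose that the cubes have depth $n$, advance in depth with a stride $s$ dividing $n$, and keep the same lateral positions. We first show that if all patch tensors have tubal rank at most $r$, then the difference of two patch tensors $n$ slices apart splits into two tensors whose mode-1 and mode-2 ranks, respectively, sum to at most $2r\sqrt{ns}$. We then solve the same problem for the tensor logarithmic Schatten-$p$ (t-log-$S_p$) measure, normalized to vanish at zero. For every $0<p\le1$, we find the best factor valid for all patch and group sizes, up to constants depending only on $p$. Apart from logarithms, which we also determine, it is $\max\{\sqrt{ns},(ns^{1-p})^{2/(4-p)}\}$. Explicit nonnegative images attain both orders.

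**Keywords:** tensor low-rank measure, non-local regularization, overlapping patches, operator scaling.

## 1 Introduction

Non-local low-rank regularization groups similar patches of an image and penalizes a surrogate of the rank of each group. Gu et al. [2] used a weighted nuclear norm for 2D images, and Qiu et al. [3] applied non-convex penalties to non-local tensors. For 3D Poissonian deblurring, J. Lu et al. [1] introduced the t-log-$S_p$ measure, which is built on the tensor singular value decomposition (t-SVD) [4]. Their regularizer sums this measure over tensors formed from overlapping cubes, of depth 7 or 14 in volumes of depth 32 or 64.

The t-SVD treats each cube as one period of a periodic signal. Two cubes that overlap in depth therefore describe the same slices by two different periodic extensions. This raises a question: *what does it mean for an image that all these extensions have low rank at once?*

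Existing comparisons between t-SVD ranks and matrix ranks, such as those of C. Lu et al. [5], concern a single tensor. A tensor of depth $n$ and tubal rank $r$ has mode-1 and mode-2 ranks at most $nr$, and the factor $n$ is attained. To our knowledge, no better bound has been derived from overlap. Images of period $n$ attain the factor $n$ however much the cubes overlap, so the quantity to study is the deviation from periodicity.

In this paper, we measure that deviation through its unfoldings, following the latent approach studied by Tomioka and Suzuki [6]. The corresponding rank is the noncommutative rank [7]. Gurvits [8] related it to operator scaling, and Franks et al. [9] gave the substochastic formulation that we use. Dvir et al. [10] used scaling to bound ranks of block matrices. Our estimate for the scaled tensor is an uncertainty principle in the tradition of Donoho and Stark [11], and it follows the norm-based approach of Wigderson and Wigderson [12]. Levick [13] proved related rank inequalities for doubly stochastic matrices and maps.

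Throughout, the stride $s$ divides $n$ and the groups keep their lateral positions as the depth varies. Our contributions are the following.

- For the average rank, and hence for the tubal rank, overlap reduces the factor $n$ to $\sqrt{ns}$ on the deviation from periodicity (Theorem 4.2).
- For the normalized t-log-$S_p$ measure, the factor becomes an explicit function $G_p(n,s)$ (Theorem 4.3). At stride one it is $n^{2/(4-p)}$ up to logarithms. With periodic boundary conditions, this gives an inequality for the regularizer itself (Corollary 4.4).
- In the worst case over patch and group sizes, both factors are optimal for every $n$ and $s$, up to constants depending at most on $p$ (Theorem 5.2).

Section 2 introduces the latent measure, and section 3 develops the scaling estimates. Section 4 applies them to overlapping cubes. Section 5 constructs extremal images, and section 6 draws conclusions.

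## 2 Latent Logarithmic Schatten-*p* Low-rank Measure

We begin with notation, and then define the measure used to describe the deviation from periodicity.

### 2.1 Preliminaries on tensors

A tensor $\mathcal X$ of size $n_1\times n_2\times n$ has frontal slices $X^{(0)},\dots,X^{(n-1)}$ and Fourier slices $\overline X^{(k)}=\sum_t\omega^{kt}X^{(t)}$, where $\omega=e^{-2\pi\mathrm i/n}$. Tensors are real unless stated otherwise. The tensor $P\mathcal XQ$ has slices $PX^{(t)}Q$. The tensor $\mathcal X_I$ is obtained by setting the slices outside an index set $I$ to zero.

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms. With $X_{(1)}$ and $X_{(2)}$ denoting the mode-1 and mode-2 unfoldings, put
$$\|\mathcal X\|_u^2=\max\{\|X_{(1)}\|^2,\|X_{(2)}\|^2\}=\max\Big\{\Big\|\sum_tX^{(t)}X^{(t)*}\Big\|,\Big\|\sum_tX^{(t)*}X^{(t)}\Big\|\Big\}.$$
For a function $\varphi(x)\ge0$ with $\varphi(0)=0$, put
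$$S(\mathcal X;\varphi)=\frac1n\sum_{k}\sum_j\varphi\big(\sigma_j(\overline X^{(k)})\big).$$
Parseval's identity gives $S(\mathcal X;x^2)=\|\mathcal X\|_F^2$. The indicator of $x>0$ gives the average rank $\operatorname{rank}_a(\mathcal X)$ [5], which is at most the tubal rank $\max_k\operatorname{rank}\overline X^{(k)}$. Multiplication by contractions $P,Q$ increases neither $\|\mathcal X\|_u$ nor, for nondecreasing $\varphi$, $S(\mathcal X;\varphi)$.

**Definition 2.1** [1] (t-log-$S_p$). *Let $0<p\le1$, $\varepsilon>0$ and $f(x)=\log(1+x^p/\varepsilon)$. The normalized t-log-$S_p$ measure is $\mathcal M(\mathcal X)=S(\mathcal X;f)$. For a matrix, $\mathcal M(X)=\sum_jf(\sigma_j(X))$.*

This is the measure of [1] minus its value at zero. Rescaling the tensors by $\varepsilon^{-1/p}$ removes $\varepsilon$, so we take $\varepsilon=1$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$.

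**Lemma 2.2** [14, 15]. *If $\varphi\ge0$ is concave and nondecreasing with $\varphi(0)=0$, then $X\mapsto\sum_j\varphi(\sigma_j(X))$ is subadditive. In particular, $\mathcal M$ is subadditive on matrices and tensors.*

We also need three scalar inequalities. For $x\ge0$ and $K,\theta>0$,
$$\min\{x/K,1\}^p\le f(x)/f(K),\tag{1}$$
$$\int_0^{K}\min\{x/c,1\}^2f'(c)\,dc\le2\min\{x,K\}^p,\tag{2}$$
$$\int_{K}^\infty\min\{x^p(c/K)^{-\theta p},1\}f'(c)\,dc\le2f(x)/\theta.\tag{3}$$
Inequality (1) follows from the concavity of $\log(1+y)$, and (2) from $f'(c)\le pc^{p-1}$. For (3), use $f'(c)\le p/c$ and $\min\{y,1\}+\log^+y\le2\log(1+y)$.

### 2.2 The latent measure and its properties

**Definition 2.3** (Latent log-$S_p$). *The latent log-$S_p$ measure and the latent rank of $\mathcal X$ are*
$$\Lambda(\mathcal X)=\min_{\mathcal X=\mathcal B+\mathcal C}\big[\mathcal M(B_{(1)})+\mathcal M(C_{(2)})\big],\qquad \kappa(\mathcal X)=\min_{\mathcal X=\mathcal B+\mathcal C}\big[\operatorname{rank}B_{(1)}+\operatorname{rank}C_{(2)}\big].$$

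Thus $\kappa(\mathcal X)$ is the least total number of columns of fixed matrices $U,V$ such that every slice has the form $UE_t+F_tV^T$. No Fourier transform is involved.

This is the noncommutative rank of the slices [7]. Its value is the same over $\mathbb R$ and $\mathbb C$: the optimal pairs of subspaces form a lattice [9, section 2.1], and the join of an optimal pair with its conjugate is real.

For an integer $m\ge0$, let $e_m$ be the minimum of $\|P\mathcal XQ\|_u$ over orthogonal projections $P,Q$ whose kernels have dimension at most $m$. Put
$$\nu_{\mathcal X}(c)=\#\{m\ge0:e_m>c\}.$$

**Proposition 2.4.** *The latent measure has these properties.*

*(i) $\Lambda(\mathcal X)\le n\mathcal M(\mathcal X)$ and $\kappa(\mathcal X)\le n\operatorname{rank}_a(\mathcal X)$.*

*(ii) If $n_1=n_2=N$ and all singular values of $X_{(1)}$ and $X_{(2)}$ equal $\rho>0$, then $\Lambda(\mathcal X)=Nf(\rho)$ and $\kappa(\mathcal X)=N$.*

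*(iii) $\Lambda(\mathcal X)\le8\int_0^\infty\nu_{\mathcal X}(c)f'(c)\,dc$.*

*Proof.* (i) Up to column order, $X_{(1)}$ is a block row of the block circulant matrix of $\mathcal X$. The singular values of that matrix are those of the Fourier slices.

(ii) The upper bounds follow by taking $\mathcal B=\mathcal X$. Conversely, let $\mathcal X=\mathcal B+\mathcal C$. Let $P$ project out the $k_1$ left singular vectors of $B_{(1)}$ with singular value above $\rho$. Define $Q$ and $k_2$ likewise from $C_{(2)}$, and put $\mathcal E=P\mathcal XQ$. Since $\|\mathcal E\|_u\le\rho$,
$$\rho^2(N-k_1-k_2)\le\|\mathcal E\|_F^2=\langle\mathcal E,P\mathcal B\rangle+\langle\mathcal E,\mathcal CQ\rangle\le\rho\big(\|PB_{(1)}\|_*+\|QC_{(2)}\|_*\big).$$
Hence $N\le\sum\min\{\sigma/\rho,1\}$, where the sum runs over the singular values of $B_{(1)}$ and $C_{(2)}$. This gives $\kappa\ge N$ and, by (1), $\Lambda\ge Nf(\rho)$.

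(iii) Choose optimal projections for $m=1,2,4,\dots$. Let $P_j$ project onto the intersection of the ranges of the left projections for $m\le2^j$. Define $Q_j$ likewise, and put $P_{-1}=I$ and $Q_{-1}=I$. Then $\|P_j\mathcal XQ_j\|_u\le e_{2^j}$, which vanishes for large $j$. Telescoping gives
$$\mathcal X=\sum_{j\ge0}(P_{j-1}-P_j)\mathcal XQ_{j-1}+\sum_{j\ge0}P_j\mathcal X(Q_{j-1}-Q_j).$$
The $j$-th term of the first sum has a mode-1 unfolding of rank at most $2^j$ and norm at most $e_{\lfloor2^{j-1}\rfloor}$. The same holds in mode 2 for the second sum. By Lemma 2.2 and the monotonicity of $e_m$,
$$\Lambda(\mathcal X)\le2\sum_{j\ge0}2^jf(e_{\lfloor2^{j-1}\rfloor})\le8\sum_{m\ge0}f(e_m)=8\int_0^\infty\nu_{\mathcal X}(c)f'(c)\,dc.\qquad\square$$

## 3 Scaling Estimates for the Latent Measure

Subsection 3.1 bounds $\kappa$ and $\nu$ by the Frobenius norm of a scaled tensor. Subsection 3.2 estimates that norm through Fourier slices.

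### 3.1 Two-sided scaling

**Theorem 3.1** [9, Theorem 3.9]. *For every $\mathcal X$ and $\eta>0$, there are complex square matrices $P,Q$ such that $\mathcal Z=P\mathcal XQ$ satisfies $\|\mathcal Z\|_u\le1$ and $\|\mathcal Z\|_F^2\ge\kappa(\mathcal X)-\eta$.*

Such a scaling may increase $\mathcal M$, so we also need a version with contractions. It comes from the capacity problem of [9] with the scalar variable held fixed.

**Lemma 3.2.** *For every $\mathcal X$ and $c>0$, there are real contractions $P,Q$ such that $\mathcal Z=P\mathcal XQ$ satisfies*
$$\|\mathcal Z\|_u\le c\qquad\text{and}\qquad\nu_{\mathcal X}(c)\le\|\mathcal Z\|_F^2/c^2.$$

*Proof.* Minimize
$$\sum_t\operatorname{tr}\big(EX^{(t)}FX^{(t)T}\big)-c^2\log\det E-c^2\log\det F$$
over symmetric $0\prec E\preceq I$ and $0\prec F\preceq I$. The sublevel sets are compact, so a minimizer exists. Put $P=E^{1/2}$, $Q=F^{1/2}$ and $W=\sum_tX^{(t)}FX^{(t)T}$.

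For fixed $F$, the objective is strictly convex in $E$. Let $E_*$ be obtained by applying $x\mapsto\min\{1,c^2/x\}$ to $W$, with value 1 at zero. The gradient at $E_*$ is $-(c^2I-W)_+$, and $E_*$ is the identity on its range. The directional derivative toward any feasible $E'$ is therefore $\operatorname{tr}[(c^2I-W)_+(I-E')]\ge0$. Thus $E=E_*$.

It follows that $\sum_tZ^{(t)}Z^{(t)T}=PWP\preceq c^2I$, with equality on the range of $I-P$. Taking traces gives $\operatorname{rank}(I-P)\le\|\mathcal Z\|_F^2/c^2$. The same argument applies to $Q$.

Finally, $\mathcal X$ and $\mathcal Z$ agree after projection onto $\ker(I-P)$ on the left and $\ker(I-Q)$ on the right. Hence $e_m\le c$ for $m=\lfloor\|\mathcal Z\|_F^2/c^2\rfloor$. $\square$

### 3.2 Fourier analysis of the scaled tensor

Let $s$ divide $n$, put $q=n/s$, and let $I_i=[is,(i+1)s)$ for $0\le i<q$.

**Proposition 3.3.** *Let $\mathcal Z$ be a complex tensor with $\|\mathcal Z\|_u\le c$, and put $T=\|\mathcal Z\|_F^2$.*

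*(i) $S(\mathcal Z;x^3)\le c^2\sum_t\|Z^{(t)}\|_*$.*

*(ii) If $a,b>0$ and $ab=4sc^2$, then*
$$T\le2S(\mathcal Z;\min\{x,b\}^2)+2\sum_iS(\mathcal Z_{I_i};\min\{x,a\}^2).$$

*Proof.* Take SVDs $\overline Z^{(k)}=\sum_j\sigma_{kj}u_{kj}v_{kj}^*$. Given a function $0\le\chi(x)\le x^2/b$, define $\mathcal Y$ by $\overline Y^{(k)}=\sum_j\chi(\sigma_{kj})u_{kj}v_{kj}^*$. For unit vectors $u,v$, Fourier inversion, the Cauchy–Schwarz inequality and Parseval's identity give
$$|u^*Y^{(t)}v|\le\frac1{nb}\sum_{k,j}\sigma_{kj}^2|u^*u_{kj}||v_{kj}^*v|\le\frac1b\Big(\sum_{t'}\|u^*Z^{(t')}\|^2\Big)^{1/2}\Big(\sum_{t'}\|Z^{(t')}v\|^2\Big)^{1/2}.$$
Therefore
$$\|Y^{(t)}\|\le c^2/b\quad\text{for all }t.\tag{4}$$

(i) Take $b=1$ and $\chi(x)=x^2$. Then $S(\mathcal Z;x^3)=\langle\mathcal Z,\mathcal Y\rangle$, and (4) gives the claim.

(ii) Take $\chi(x)=x$ for $x>b$, and $\chi(x)=0$ otherwise. Then
$$\|\mathcal Y\|_F^2=\langle\mathcal Z,\mathcal Y\rangle=\sum_i\langle\mathcal Z_{I_i},\mathcal Y_{I_i}\rangle.$$
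By (4), the Fourier slices of $\mathcal Y_{I_i}$ have norm at most $sc^2/b=a/4$. Split $\mathcal Z_{I_i}=\mathcal Z_i'+\mathcal Z_i''$ according to whether its Fourier singular values are at most $a$ or above $a$. Since $x\le x^2/a$ for $x>a$,
$$\sum_i|\langle\mathcal Z_i'',\mathcal Y_{I_i}\rangle|\le\frac a4\sum_i\frac{\|\mathcal Z_{I_i}\|_F^2}a=\frac T4.$$
Also, $\sum_i|\langle\mathcal Z_i',\mathcal Y_{I_i}\rangle|\le\frac12\sum_i\|\mathcal Z_i'\|_F^2+\frac12\|\mathcal Y\|_F^2$. Together these give
$$\|\mathcal Y\|_F^2\le\sum_iS(\mathcal Z_{I_i};\min\{x,a\}^2)+T/2.$$
Substituting this into $T\le S(\mathcal Z;\min\{x,b\}^2)+\|\mathcal Y\|_F^2$ proves (ii). $\square$

The next two results are needed only when $p=1$.

**Theorem 3.4** [16] (Hardy's inequality for the trace class). *There is an absolute constant $C_0$ such that every matrix polynomial $F(z)=\sum_{t\ge0}F_tz^t$, of any size, satisfies*
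$$\sum_t\frac{\|F_t\|_*}{t+1}\le\frac{C_0}{2\pi}\int_0^{2\pi}\|F(e^{\mathrm i\theta})\|_*\,d\theta.$$

**Corollary 3.5.** *Let $u$ and $B$ be integers with $1\le B\le n/2$. If all nonzero slices of $\mathcal Z$ have indices in $[u,u+B)$, then, summing over those slices,*
$$\sum_t\frac{\|Z^{(t)}\|_*}{t-u+1}\le2C_0\,S(\mathcal Z;x).$$

*Proof.* Put $F(z)=\sum_tZ^{(t)}z^{t-u}$ and $V(z)=(1+z^B)\sum_{|t|<B}(1-|t|/B)z^t$. The coefficients of $V$ equal 1 on $[0,B]$ and vanish outside $(-B,2B)$. Hence $F(z)=\frac1n\sum_kF(\omega^k)V(z\omega^{-k})$.

The Fejér kernel is nonnegative with mean 1, so $|V|$ has mean at most 2 on the unit circle. The mean of $\|F\|_*$ is thus at most $2S(\mathcal Z;x)$, and Theorem 3.4 applies. $\square$

## 4 Low-rank Structure Imposed by Overlapping Cubes

We now formulate the overlap problem and prove the upper bounds, first for the rank and then for the t-log-$S_p$ measure.

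### 4.1 Problem statement

Fix $n_2$ lateral positions for 2D patches with $n_1$ pixels. Let the columns of $A^{(t)}\in\mathbb R^{n_1\times n_2}$ be these patches at depth $t$. Cubes of depth $n$ and stride $s$ give the patch tensors $\mathcal X_i$ with slices
$$A^{(is)},A^{(is+1)},\dots,A^{(is+n-1)}.$$
With $q=n/s$, the *deviation from periodicity* is
$$\mathcal D=\mathcal X_q-\mathcal X_0,\qquad D^{(t)}=A^{(t+n)}-A^{(t)}.$$
Let $m_i$ denote either $\operatorname{rank}_a(\mathcal X_i)$ or $\mathcal M(\mathcal X_i)$, as specified, and put
$$r=\max\Big\{\frac{m_0+m_q}2,\ \frac1q\sum_{i=1}^q\frac{m_{i-1}+m_i}2\Big\}\le\max_{0\le i\le q}m_i.\tag{5}$$

Cube matching may select different positions at different depths. Deleting columns does not increase singular values, so our bounds then apply to the positions common to the $q+1$ groups. They say nothing about the other positions.

**Lemma 4.1.** *For $m_i=\mathcal M(\mathcal X_i)$ and $0\le i\le j\le q$, we have $\mathcal M(\mathcal D_{[is,js)})\le m_i+m_j$. In particular,*
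$$\mathcal M(\mathcal D)\le2r,\qquad\sum_{i}\mathcal M(\mathcal D_{I_i})\le2qr.\tag{6}$$
*The same holds with $\operatorname{rank}_a$ in place of $\mathcal M$.*

*Proof.* The tensor $\mathcal X_0+\mathcal D_{[0,is)}$ is a cyclic shift of $\mathcal X_i$. A cyclic shift multiplies each Fourier slice by a scalar of modulus one, so it preserves both measures. Subtract the tensors for $i$ and $j$, and use subadditivity. $\square$

### 4.2 The bound for the rank

Without overlap, Proposition 2.4(i) gives only $\kappa(\mathcal D)\le2rn$.

**Theorem 4.2.** *Let $s$ divide $n$, and define $r$ by (5) with $m_i=\operatorname{rank}_a(\mathcal X_i)$. Then*
$$\kappa(\mathcal X_q-\mathcal X_0)\le2r\sqrt{ns}.$$

*Proof.* Apply Theorem 3.1 to $\mathcal D$, and put $T=\|\mathcal Z\|_F^2$. The rank version of (6) also holds for $\mathcal Z$. Fourier inversion gives $\|Z^{(t)}\|_*\le S(\mathcal Z_{I_i};x)$ for $t\in I_i$. By the Cauchy–Schwarz inequality,
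$$\sum_t\|Z^{(t)}\|_*\le s\sum_iS(\mathcal Z_{I_i};x)\le s\sqrt{2qrT}=\sqrt{2nsrT}.$$
Hölder's inequality and Proposition 3.3(i) now yield
$$T^{3/2}\le\sqrt{2r}\,S(\mathcal Z;x^3)\le2r\sqrt{nsT}.$$
Thus $\kappa(\mathcal D)-\eta\le T\le2r\sqrt{ns}$ for every $\eta>0$. $\square$

### 4.3 The bound for the t-log-$S_p$ measure

Put $\ell=1+\log n$ and
$$H=\begin{cases}1,&0<p<1,\\ \max\{1,\log((n\ell)^{1/3}/s)\},&p=1.\end{cases}$$
Define
$$N_0=\Big(\frac{ns^{1-p}\ell}{H}\Big)^{2/(4-p)},\qquad G_p(n,s)=\max\Big\{\sqrt{ns},\ \frac{N_0}\ell\Big\}.\tag{7}$$

**Theorem 4.3.** *Let $0<p\le1$, let $s$ divide $n$, and define $r$ by (5) with $m_i=\mathcal M(\mathcal X_i)$. Then*
$$\Lambda(\mathcal X_q-\mathcal X_0)\le C_p\,G_p(n,s)\,r,$$
*where $C_p$ depends only on $p$, and not on $n_1$, $n_2$, $n$, $s$ or $\varepsilon$.*

*Proof.* Write $G=G_p(n,s)$ and $\nu=\nu_{\mathcal D}$. The definitions give $1\le H\le\ell$, $H^p=H$ and
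$$ns\le G^2,\qquad ns^{1-p}\le HG(G\ell)^{1-p/2}.\tag{8}$$
We also have
$$f(K)\gtrsim\ell\quad\text{whenever }K\ge n^{1/4}/\ell.\tag{9}$$
By Proposition 2.4(iii), it suffices to prove $\int_0^\infty\nu(c)f'(c)\,dc\lesssim Gr$.

For $c>0$, let $\mathcal Z$ be the scaling of $\mathcal D$ from Lemma 3.2, and put $T=\|\mathcal Z\|_F^2$. For any $g>0$, apply Proposition 3.3(ii) with $b=c\sqrt g$ and $a=4sc/\sqrt g$. Since the scaling matrices are contractions,
$$\nu(c)\le2S(\mathcal D;\xi_c)+\frac{32}q\sum_iS(\mathcal D_{I_i};\psi_c),\tag{10}$$
where
$$\xi_c(x)=g\min\Big\{\frac x{c\sqrt g},1\Big\}^2,\qquad\psi_c(x)=\frac{ns}g\min\Big\{\frac{x\sqrt g}{cs},1\Big\}^2.$$
By (6) and (10), a range of $c$ contributes $\lesssim Gr$ if $g=g(c)$ can be chosen so that, over that range,
$$\int\big(\xi_c(x)+\psi_c(x)\big)f'(c)\,dc\lesssim Gf(x)\quad\text{for all }x\ge0.\tag{11}$$
We divide the integral into three ranges.

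*(a) The range $c\le H^{-2}$.* Take $g=G\ell H^2$. By (2), (1) and (9),
$$\int_0^{H^{-2}}\xi_c(x)f'(c)\,dc\le2g\min\Big\{\frac x{\sqrt g},\frac1{H^{2}}\Big\}^p=2G\ell\min\Big\{\frac{Hx}{\sqrt{G\ell}},1\Big\}^p\lesssim Gf(x).$$
By (2), (8) and (1),
$$\int_0^{H^{-2}}\psi_c(x)f'(c)\,dc\le2\min\{ns^{1-p}g^{p/2-1}x^p,\ ns/g\}\le2G\min\{x,1\}^p\lesssim Gf(x).$$
So (11) holds on this range.

*(b) The range $c\ge H^{4/3}$.* Take $g=G+G\ell c^{-p/4}$. Since $c\ge1$ and $g\ge G\ge1$,
$$\xi_c(x)\le G\min\{x^pc^{-p},1\}+G\ell c^{-p/4}\min\{x/\sqrt G,1\}^p.$$
The first term is controlled by (3). The second is controlled by (1), (9) and $\int_1^\infty c^{-p/4}f'(c)\,dc\le4$.

Next, (8) and $g\ge\max\{G,G\ell c^{-p/4}\}$ give
$$\psi_c(x)\le\min\{ns^{1-p}g^{p/2-1}x^pc^{-p},\ ns/g\}\le G\min\{Hx^pc^{-3p/4},1\}.$$
Applying (3) with $K=H^{4/3}$ and $\theta=3/4$ proves (11) on this range.

*(c) The range $H^{-2}<c<H^{4/3}$.* This range is empty unless $p=1$ and $(n\ell)^{1/3}>es$. In that case $n\ge7$, so $(n\ell)^{1/3}\le n/2$. Put
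$$L=\lfloor(n\ell)^{1/3}/s\rfloor,\qquad B=Ls,\qquad J_j=[js,js+B)\cap[0,n)\quad(-L<j<q).$$
Each index $t$ lies in exactly $L$ of these intervals, and
$$\sum_{j:\,t\in J_j}\frac1{t-js+1}\ge\frac1s\sum_{l=1}^L\frac1l\ge\frac Hs.$$
Counting endpoints in Lemma 4.1, and using $L\le q/2$, gives
$$\sum_j\mathcal M(\mathcal Z_{J_j})\le L(m_0+m_q)+2\sum_{0<i<q}m_i\le3qr.$$
For $p=1$ we have $x\le2f(x)+2x\sqrt{f(x)}$. Corollary 3.5 and the Cauchy–Schwarz inequality therefore give
$$\sum_t\|Z^{(t)}\|_*\lesssim\frac sH\sum_jS(\mathcal Z_{J_j};x)\lesssim\frac sH\big(qr+\sqrt{qrLT}\big)=\frac{nr+\sqrt{nBrT}}H.$$

For any $b>0$, (1) implies $x^2\le b^2f(x)/f(b)+x^3/b$. By Proposition 3.3(i),
$$T\lesssim\frac{b^2r}{f(b)}+\frac{c^2}{bH}\big(nr+\sqrt{nBrT}\big).$$
Solving this quadratic inequality in $\sqrt T$ yields
$$\nu(c)\le\frac T{c^2}\lesssim r\Big(\frac{b^2}{c^2f(b)}+\frac n{bH}+\frac{c^2nB}{b^2H^2}\Big).$$

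Take $b=\sqrt{G\ell}\,c^{3/4}$. Then $f(b)\gtrsim\ell$ by (9). Moreover, $n\le HG\sqrt{G\ell}$ by (8), and $B\le H^{1/3}\sqrt{N_0}\le H^{1/3}\sqrt{G\ell}$. Hence
$$\nu(c)\lesssim Gr\big(c^{-1/2}+c^{-3/4}+H^{-2/3}c^{1/2}\big).$$
Its integral against $f'(c)=1/(1+c)$ over this range is $\lesssim Gr$. $\square$

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that the image has depth $sM$ for an integer $M$, and that cubes wrap around periodically. Then*
$$\sum_{i=0}^{M-1}\Lambda(\mathcal X_{i+q}-\mathcal X_i)\le2C_p\,G_p(n,s)\sum_{i=0}^{M-1}\mathcal M(\mathcal X_i).$$

*Proof.* Apply Theorem 4.3 at each starting position, bound the maximum in (5) by the sum of its two entries, and add. $\square$

Up to an additive constant, the sum on the right is the regularizer of [1] on these groups with unit weights. It therefore controls a matrix low-rank penalty on differences at lag $n$.

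## 5 Sharpness of the Bounds

In this section, we construct images attaining both orders and then examine the role of $p$.

### 5.1 Extremal images

Any nonnegative matrices $A^{(t)}$ can be realized as a patch group by placing their columns at disjoint positions, padding with zero pixels if necessary. We take $A^{(t)}=0$ and $A^{(n+t)}=D^{(t)}$ for $0\le t<n$, with $\mathcal D$ as follows.

Choose $w>0$ and an integer $L\ge1$ with $K=2L-1\le q$. Put
$$h=\lceil s/2\rceil,\qquad d=\lfloor\sqrt{q/K}\rfloor,\qquad N=hLd.$$
Then
$$\sqrt{nsL}/6\le N\le\sqrt{nsL}\le n.\tag{12}$$
Index the rows and columns by integer triples $y,z\in[0,h)\times[0,L)\times[0,d)$, and set
$$\alpha(y)=y_1+s(y_2+Ky_3),\qquad\beta(z)=z_1+s(z_2+Kdz_3).$$
Both maps are injective, and $0\le\alpha(y)+\beta(z)<sKd^2\le n$. Define
$$D^{(t)}_{yz}=\begin{cases}w,&\alpha(y)+\beta(z)=t,\\0,&\text{otherwise.}\end{cases}$$
For $s=L=1$, this is a single bright entry scanning a square column by column.

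**Lemma 5.1.** *This tensor has $\kappa(\mathcal D)=N$ and $\Lambda(\mathcal D)=Nf(w\sqrt N)$. For $0\le i\le q$,*
$$\mathcal M(\mathcal X_i)\le2f(wN)+\sum_{m=1}^Lf(2whL/m).\tag{13}$$
*If $L=1$, the sum can be omitted and each $\mathcal X_i$ has tubal rank at most 2.*

*Proof.* Injectivity gives $D_{(1)}D_{(1)}^T=D_{(2)}D_{(2)}^T=w^2NI$. The first claim follows from Proposition 2.4(ii).

The tensor $\mathcal X_i$ is a cyclic shift of $\mathcal D_{[0,is)}$, whose $k$-th Fourier slice is
$$w\operatorname{Diag}(\omega^{k\alpha(y)})\,W_i\operatorname{Diag}(\omega^{k\beta(z)}).$$
Here $W_i$ is the indicator matrix of $\alpha(y)+\beta(z)<is$. Write $i=Kv+u$ with $0\le u<K$. Since $y_1+z_1<s$ and $y_2+z_2<K$, the matrix $W_i$ is the sum of the indicators of
$$\{y_3+dz_3<v\}\qquad\text{and}\qquad\{y_3+dz_3=v,\ y_2+z_2<u\}.$$
The first set is a disjoint union of at most two rectangles. Its indicator has rank at most 2 and norm at most $N$.

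The second set is empty if $L=1$. When it is nonempty, its indicator is, apart from zero rows and columns, the Kronecker product of the $h\times h$ all-ones matrix with a submatrix of a $u\times u$ triangular all-ones matrix. The latter has singular values
$$\Big(2\sin\frac{(2m-1)\pi}{4u+2}\Big)^{-1}\le\frac{u+1/2}{2m-1}\le\frac{2L}m.$$
The submatrix has rank at most $L$, so Lemma 2.2 gives (13). $\square$

**Theorem 5.2.** *Let $s$ divide $n$, and allow $n_1$ and $n_2$ to be arbitrary.*

*(i) For every even $r\ge2$, there is a binary image whose patch tensors $\mathcal X_0,\dots,\mathcal X_q$ have tubal rank at most $r$ and satisfy $\kappa(\mathcal X_q-\mathcal X_0)\ge r\sqrt{ns}/8$.*

*(ii) For every $0<p\le1$, there is a nonnegative image with*
$$\Lambda(\mathcal X_q-\mathcal X_0)\gtrsim G_p(n,s)\max_{0\le i\le q}\mathcal M(\mathcal X_i)>0.$$

*Proof.* (i) For $L=1$ we have $N\ge\sqrt{ns}/4$. Take $w=1$, form the slice-wise direct sum of $r/2$ copies, and apply Proposition 2.4(ii).

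(ii) For $L=1$, Lemma 5.1 gives
$$\frac{\Lambda(\mathcal D)}{\max_i\mathcal M(\mathcal X_i)}\ge\frac{Nf(w\sqrt N)}{2f(wN)}\longrightarrow\frac N2\qquad(w\to\infty).$$
This settles the case $N_0/\ell\le\sqrt{ns}$. It also settles all $n$ below any threshold depending only on $p$.

In the remaining case, take $L=\lfloor N_0^2/(ns)\rfloor\ge1$. Since $N_0=o(n)$ uniformly in $s$, we have $2L-1\le q$ for large $n$. By (12), $N_0\lesssim N\le N_0$.

Take $w=N^{-1/2}$, so that $\Lambda(\mathcal D)=N\log2\gtrsim N_0$. It remains to show that the right side of (13) is $\lesssim\ell$. Its first term is $2f(\sqrt N)\lesssim\ell$. For the second, put $J=2hL/\sqrt N\lesssim sL/\sqrt{N_0}$.

If $p<1$, then
$$\sum_{m=1}^Lf(J/m)\le\frac{J^pL^{1-p}}{1-p}\lesssim\frac{N_0^{2-p/2}}{ns^{1-p}}=\ell.$$

If $p=1$, then $J\lesssim N_0^{3/2}/n=\ell/H$ and $L/J\le\sqrt{N_0}/s\le e^H$. Therefore
$$\sum_{m=1}^Lf(J/m)\le\int_0^L\log(1+J/x)\,dx\le J\big(1+\log(1+L/J)\big)\lesssim\ell.\qquad\square$$

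The factor in Corollary 4.4 is also optimal up to constants. To see this, extend the images in (ii) with period $2n$. Every difference $\mathcal X_{i+q}-\mathcal X_i$ then consists of the slices of $\mathcal D$, up to order and sign. The additional patch tensors are cyclic shifts of $\mathcal D_{[is,n)}$, so their measures are bounded by Lemma 4.1.

**Remark 5.3.** Two features of the formulation are necessary.

- *The periodic part must be removed.* Let $A^{(t)}$ be the $n\times n$ indicator matrix of $y+z\equiv t\pmod n$. Every patch tensor has tubal rank 1, but has latent rank $n$ by Proposition 2.4(ii).
- *Both unfoldings must be allowed.* Let $\mathcal X_0=0$ and $D^{(t)}=\mathbf e_t\mathbf e_0^T\oplus\mathbf e_0\mathbf e_t^T$, where the $\mathbf e_t$ are the standard basis vectors of $\mathbb R^n$. Then $\mathcal X_0,\dots,\mathcal X_q$ have tubal rank at most 2, while $D_{(1)}$ and $D_{(2)}$ both have rank $n+1$.

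### 5.2 Dependence on the parameter *p*

Table 1 lists the optimal factors. The two regimes meet at $s=n^{1/3}$, up to logarithms.

Table 1: Optimal factors, up to constants depending on $p$.

| Measure | General stride $s$ | Stride one |
|---|---|---|
| Average rank | $\sqrt{ns}$ | $n^{1/2}$ |
| t-log-$S_p$, $0<p<1$ | $\max\{\sqrt{ns},\ (ns^{1-p})^{\frac2{4-p}}\ell^{-\frac{2-p}{4-p}}\}$ | $n^{\frac2{4-p}}\ell^{-\frac{2-p}{4-p}}$ |
| Log-det, $p=1$ | $\max\{\sqrt{ns},\ n^{2/3}\ell^{-1/3}H^{-2/3}\}$ | $n^{2/3}/\ell$ |

For $s\ge n^{1/3}$, every $p$ gives the same order as the rank. For smaller strides, the log-det measure gains only logarithmic factors from further overlap, whereas each $p<1$ continues to gain a power of the stride.

At stride one, the exponent $2/(4-p)$ decreases to the rank exponent $1/2$ as $p\to0$. This gives one precise sense to the remark in [1] that $p<1$ approximates the rank better than the log-det function.

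## 6 Conclusion

For groups with fixed lateral positions and a stride dividing the cube depth, we have determined how strongly overlapping t-log-$S_p$ penalties control the unfoldings of the deviation from periodicity. The optimal worst-case factor has order $\sqrt{ns}$ for the rank and $G_p(n,s)$ for the t-log-$S_p$ measure.

These results describe the regularizer and are not restoration error bounds. The rank bound has an explicit constant and improves on the single-tensor bound whenever $s<n$. We have not optimized $C_p$, so we claim no numerical gain from Theorem 4.3 at the small depths used in [1].
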